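\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumptions}{Assumptions}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\begin{center}
{\LARGE Necessary and sufficient conditions for the oracle properties of penalized likelihood in heavy-tailed autoregressive processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine exactly when the penalized conditional maximum likelihood estimator (PCMLE) of a causal autoregression has the oracle properties. The only size condition on the innovation $Z$ is $E\log^+|Z|<\infty$, and regular variation is not assumed. For penalties of SCAD type with $\lambda_N\to0$, the global PCMLE equals the oracle estimator with probability tending to one if and only if $NE\min\{Z^2/(N\lambda_N)^2,1\}\to0$. Hence the usual rule $\sqrt N\lambda_N\to\infty$ is sufficient exactly when the variance is finite, and no choice of $\lambda_N\to0$ works for Cauchy innovations. Once the penalty is scaled by the root mean square of the series, the usual rule becomes necessary and sufficient whatever the tails. Under a weak shape condition, the studentized estimator is asymptotically standard normal if and only if $Z$ is in the domain of attraction of the normal law, and a simulated confidence set has exact limiting coverage inside and outside that domain.
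\end{abstract}

keywords: autoregressive process; heavy tails; oracle properties; penalized maximum likelihood; self-normalization

\section{Introduction}

An autoregressive (AR) model of long order often has few relevant lags. Penalties such as the LASSO \cite{Tib}, SCAD \cite{FL} and MCP \cite{Zhang} select lags and estimate coefficients in one step. An estimator has the oracle properties if it finds the relevant lags and estimates their coefficients as well as if the lags had been given. Sang and Sun \cite{SS} proved these properties for a local maximizer of the penalized conditional likelihood. They assume a finite fourth moment, a three times differentiable innovation density, and a tuning parameter with $\lambda_N\to0$ and $\sqrt N\lambda_N\to\infty$.

Heavier tails have mainly been treated in two ways. The first assumes regular variation with index $\alpha<2$. Davis, Knight and Liu \cite{DKL} obtained the rate $N^{1/\alpha}$ and a non-Gaussian limit for M-estimators, and \cite{ACD} did so for the stable likelihood. The work on selection closest to ours is that of Xu, Xiang, Wang and Lin \cite{Xu}, who combine least absolute deviations with the adaptive LASSO under Pareto-like tails. The second way is to downweight or trim large regressors \cite{Ling,WC}; see \cite{GSY} for a penalized version. This restores a normal limit at the cost of a slower rate. For least squares, oracle properties of global solutions are studied in \cite{KCO} and, with cointegrated regressors, in \cite{CLMS}. We know of no earlier characterization of the innovation laws and tuning sequences for which the PCMLE has the oracle properties.

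This paper gives such a characterization, for global maximizers over $\R^p$, without power moments or regular variation. Theorem \ref{thm:oracle} gives a necessary and sufficient condition for sparsity. It shows that very heavy tails destroy the sparsity of the estimator of \cite{SS}, and that standardizing the penalty restores it. Theorem \ref{thm:law} gives a necessary and sufficient condition for asymptotic normality, and a confidence set that remains valid when normality fails. The oracle theorem of \cite{SS} follows with two moments in place of four. As in \cite{SS}, the order is fixed and the innovation density is known.

Without regular variation there need be no deterministic rate of convergence, and the likelihood is in general not concave. We therefore normalize by a random quantity and condition on the largest innovations. The main tool is a maximal inequality for the likelihood ratio, Lemma \ref{lem:max}. It combines the sliding paraboloid form of the Alexandrov--Bakelman--Pucci method (see \cite{Savin}) with the use of tests to bound likelihood ratios, as in \cite{Schwartz}. Our limit process is a self-normalized extension of the one in \cite{DKL}, and the normality criterion is an analogue of the theorem of \cite{GGM} on Student's statistic. Standardizing a penalty is common practice, and its role for persistent regressors is discussed in \cite{CLMS}. The confidence set is a fixed-design bootstrap with a random limit, in the sense of \cite{CG}. Under regular variation, a bootstrap with reduced resample size was justified in \cite{DW}.

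We write $\|\cdot\|$ for the Euclidean or $\ell^2$ norm, $\Rightarrow$ for weak convergence and $\mathbf 1_j$ for the $j$th unit vector. The abbreviation w.h.p.\ means ``with probability tending to one''. The positive constants $c,C$ may change from line to line.

Section 2 states the results, Section 3 discusses their consequences and Section 4 concludes. Section 5 contains the proofs, which use four lemmas proved in the Appendix.

\section{Main results}

We observe $X_{1-p},\dots,X_N$ from the model
\[
X_t=\theta_0^Tx_t+Z_t,\qquad x_t=(X_{t-1},\dots,X_{t-p})^T,\qquad \theta_0=(\phi_{1,0},\dots,\phi_{p,0})^T .
\]

\begin{assumptions}\label{as1}
\begin{enumerate}
\item $Z$ and $Z_t$, $t\in\mathbb Z$, are i.i.d.\ with a positive density $g$, and $E\log^+|Z|<\infty$.
\item $1-\sum_j\phi_{j,0}z^j$ has no zero with $|z|\le1$, and $\{X_t\}$ is the stationary causal solution.
\end{enumerate}
\end{assumptions}

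Thus $x_t=\sum_{j\ge1}\alpha_jZ_{t-j}$, where $\alpha_j=F^{j-1}\mathbf 1_1$ and $F$ is the companion matrix. We have $\|\alpha_j\|\le C\vartheta^j$ for some $\vartheta<1$, and we put $\alpha_0=0$. The vectors $\alpha_1,\dots,\alpha_p$ form a triangular basis, so $v^Tx_t$ has a density for every $v\ne0$.

Put $l=\log g$ and, for $\theta=(\phi_1,\dots,\phi_p)^T$,
\[
L(\theta)=\sum_{t=1}^Nl(X_t-\theta^Tx_t),\qquad Q(\theta)=L(\theta)-NP_N(\theta).
\]
The PCMLE $\hat\theta$ is any measurable choice of a maximizer of $Q$ over $\R^p$. Its consistency follows from Wald's method \cite{Wald}.

\begin{theorem}\label{thm:cons}
Let Assumptions \ref{as1} hold, and let $g$ be continuous and tend to $0$ at $\pm\infty$. For each $\eta>0$ there is $c>0$ such that, almost surely, for all large $N$,
\begin{equation}\label{wald}
\sup_{\|\theta-\theta_0\|\ge\eta}\{L(\theta)-L(\theta_0)\}\le-cN.
\end{equation}
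If the possibly random penalties $P_N\ge0$ are continuous and $P_N(\theta_0)\to0$ a.s., then almost surely maximizers of $Q$ exist for large $N$ and all converge to $\theta_0$.
\end{theorem}

\begin{assumptions}\label{as2}
\begin{enumerate}
\item $l$ is locally absolutely continuous, and $\psi=-l'$ has a right-continuous version of locally bounded variation, with total variation measure $\nu$.
\item $Em(Z)^2<\infty$, where $m(z)=|\psi(z)|+\nu[z-1,z+1]$.
\end{enumerate}
\end{assumptions}

Write $I=E\psi(Z)^2$ for the Fisher information, called $C(g)$ in \cite{SS}.

\begin{example}
The proofs in \cite{SS} use $E\psi(Z)^4<\infty$, $E(g''/g)(Z)^2<\infty$ and $|\psi''|\le B$. These imply Assumptions \ref{as2}, because $\psi'=\psi^2-g''/g$ and $\nu[z-1,z+1]\le2|\psi'(z)|+B$. Our conditions also cover the Laplace law, every $t$ law, and the densities proportional to
\[
\frac{2+\sin\log(1+z^2)}{1+z^2}\qquad\text{and}\qquad\frac1{(e+|z|)\log^3(e+|z|)} .
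\]
The tails of the first are not regularly varying. The second has no moment of positive order.
\end{example}

Let $\tau_1,\dots,\tau_N$ list $1,\dots,N$ in decreasing order of $|Z_t|$, and put
\[
V^2=\sum_{t=1}^NZ_t^2,\quad M=|Z_{\tau_1}|,\quad \xi_N=(Z_{\tau_1},\dots,Z_{\tau_N},0,\dots)/V,\quad G=\sum_{t=1}^Nx_tx_t^T.
\]
Let $Z^i_t$, $1\le i\le n$, be i.i.d.\ with density $g$ and independent of the data, with $n$ fixed. The local log likelihood ratio and its simulated copies are
\[
\Lambda_N(u)=L(\theta_0+u/V)-L(\theta_0),\qquad \Lambda^i_N(u)=\sum_{t=1}^N\{l(Z^i_t-u^Tx_t/V)-l(Z^i_t)\}.
\]

\begin{proposition}\label{prop:tight}
Under Assumptions \ref{as1} and \ref{as2} the following hold.
\begin{enumerate}
\item On every fixed ball, the Lipschitz constants of $\Lambda_N$ and $\Lambda_N^i$ are $O_P(1)$.
\item For every $A>0$, $\lim_{R\to\infty}\limsup_NP(\sup_{\|u\|\ge R}\Lambda_N(u)>-A)=0$.
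\item For all $A,\delta>0$ there is a constant $R$ such that $P(\sup_{\|u\|\ge R}\Lambda^i_N(u)>-A\mid\text{data})\le\delta$ w.h.p.
\end{enumerate}
\end{proposition}

The processes $\Lambda_N$ need not converge, but all their limit points can be described. Let $\Gamma=Ex_1x_1^T/EZ^2$ if $EZ^2<\infty$, and $\Gamma=\sum_j\alpha_j\alpha_j^T$ otherwise. This matrix is positive definite. For a sequence $\xi=(\xi^{(k)})$ with $\sigma^2:=1-\|\xi\|^2\ge0$, define
\begin{equation}\label{limit}
\Lambda(u)=\sigma u^TW-\frac{\sigma^2I}2u^T\Gamma u+\sum_{k,j\ge1}\{l(e_{kj}-\xi^{(k)}u^T\alpha_j)-l(e_{kj})\}.
\end{equation}
Here $W\sim N(0,I\Gamma)$, the $e_{kj}$ have density $g$, and all are independent.

\begin{proposition}\label{prop:limit}
Let Assumptions \ref{as1} and \ref{as2} hold and let $c_N>0$ be constants. Along any subsequence on which $(\xi_N,c_N/V)\Rightarrow(\xi,\gamma)$ in the compact space $[-1,1]^\infty\times[0,\infty]$,
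\[
(\xi_N,c_N/V,\Lambda_N,\Lambda_N^1,\dots,\Lambda_N^n)\Rightarrow(\xi,\gamma,\Lambda,\Lambda^1,\dots,\Lambda^n),
\]
with the locally uniform topology for the processes. The limits have the form \eqref{limit} with the same $\xi$. They use independent copies of $(W,(e_{kj}))$, which are independent of $(\xi,\gamma)$.
\end{proposition}

\begin{assumptions}\label{as3}
The penalty is $P_N(\theta)=\lambda_N^2\sum_{j=1}^p\rho(s_N|\phi_j|/\lambda_N)$ with $0<\lambda_N\to0$, where
\begin{enumerate}
\item $\rho$ is continuous, is constant on some $[a,\infty)$, and satisfies $c_1\min(t,1)\le\rho(t)\le c_2\min(t,1)$ with $c_1>0$;
\item either $s_N=1$ (the plain penalty) or $s_N^2=N^{-1}\sum_{t=1}^NX_{t-1}^2$ (the standardized penalty).
\end{enumerate}
\end{assumptions}

Let $S=\{j:\phi_{j,0}\ne0\}$, and let $\R^S$ be the space of vectors vanishing off $S$. A subscript $S$ denotes a subvector or principal submatrix. The oracle estimators are the maximizers of $L$ over $\R^S$.

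\begin{theorem}\label{thm:oracle}
Let Assumptions \ref{as1}--\ref{as3} hold, and suppose that $\theta_0$ has a zero coordinate. For the plain penalty the following are equivalent.
\begin{enumerate}
\item[(a)] $\hat\theta\in\R^S$ w.h.p.
\item[(b)] W.h.p.\ the maximizers of $Q$ over $\R^p$ are exactly the oracle estimators, and each has support $S$.
\item[(c)] $\displaystyle N\,E\min\Big\{\frac{Z^2}{(N\lambda_N)^2},1\Big\}\to0$.
\end{enumerate}
For the standardized penalty, (a) and (b) are each equivalent to
\begin{enumerate}
\item[(c$'$)] $\sqrt N\lambda_N\to\infty$.
\end{enumerate}
\end{theorem}

We write $Z\in\mathrm{DAN}$ if $Z$ is in the domain of attraction of the normal law, that is, if $x\mapsto EZ^21\{|Z|\le x\}$ is slowly varying. Part of the next theorem uses the condition
\begin{equation}\label{shape}
l\text{ is strictly concave, or strictly convex, on some open interval.}
\end{equation}
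It holds for every positive $C^2$ density, since $l$ cannot be convex on all of $\R$.

\begin{theorem}\label{thm:law}
Let Assumptions \ref{as1}--\ref{as3} hold, with (c) for the plain penalty or (c$'$) for the standardized one. Suppose $S\neq\emptyset$ and put $T_N=(IG_S)^{1/2}(\hat\theta-\theta_0)_S$. Then $\hat\theta-\theta_0=O_P(1/V)$, and the following hold.
\begin{enumerate}
\item If $Z\in\mathrm{DAN}$, then $T_N\Rightarrow N(0,\Id)$. Under \eqref{shape} the converse is also true.
\item Assume \eqref{shape} or $Z\in\mathrm{DAN}$. Let $\hat S$ be the support of $\hat\theta$, and let $v_i$ maximize $\sum_tl(Z_t^i-v^Tx_t)$ over $v\in\R^{\hat S}$. Let $\hat r_k$ be the $k$th smallest of $v_i^TGv_i$, $1\le i\le n$. Then
\[
P\Big(\theta_0\in\{\theta\in\R^{\hat S}:(\theta-\hat\theta)^TG(\theta-\hat\theta)\le\hat r_k\}\Big)\to\frac k{n+1}.
\]
\end{enumerate}
\end{theorem}

\section{Discussion}

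SCAD, MCP and the capped $L_1$ penalty satisfy Assumptions \ref{as3}. The SCAD criterion of \cite{SS} is the plain case. Condition (c) says that the slope $N\lambda_N$ of the penalty dominates the slope of the likelihood, which has order $V$. Heavy tails make $V$ large. They improve the estimate but make exact zeros harder to obtain.

\begin{corollary}
Consider the plain penalty in the setting of Theorem \ref{thm:oracle}.
\begin{enumerate}
\item (b) holds for every $\lambda_N\to0$ with $\sqrt N\lambda_N\to\infty$ if and only if $EZ^2<\infty$.
\item (b) holds for some $\lambda_N\to0$ if and only if $xP(|Z|>x)\to0$ as $x\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
The quantity in (c) is $E\min(Z^2,N^2\lambda_N^2)/(N\lambda_N^2)$, which gives sufficiency in part 1. If $EZ^2=\infty$, take $N\lambda_N^2=\min\{E\min(Z^2,N),\sqrt N\}\to\infty$. The quantity is then eventually at least $1$.

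In part 2, (c) implies $NP(|Z|>N)\to0$. Conversely, the tail condition gives $E\min(Z^2,x^2)=\int_0^x2yP(|Z|>y)\,dy=o(x)$. So (c) holds for each constant $\lambda$, and hence for $\lambda_N\to0$ slowly enough.
\end{proof}

For $t$ innovations the exact conditions on $\lambda_N\to0$ are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
degrees of freedom & plain penalty & standardized penalty\\ \hline
$df>2$ & $\lambda_N\gg N^{-1/2}$ & $\lambda_N\gg N^{-1/2}$\\
$df=2$ & $\lambda_N\gg(\log N/N)^{1/2}$ & $\lambda_N\gg N^{-1/2}$\\
$1<df<2$ & $\lambda_N\gg N^{1/df-1}$ & $\lambda_N\gg N^{-1/2}$\\
$0<df\le1$ & no sequence works & $\lambda_N\gg N^{-1/2}$\\ \hline
\end{tabular}
\end{center}

Theorem 2 of \cite{SS} also allows penalties $\sum_jp_{\lambda_N}(|\phi_j|)$ that are not eventually flat, and concerns a local maximizer. Their slope at $0+$ is at least $c\lambda_N\gg N^{-1/2}$. On $\R^S$ they have gradient $\mathbf b=O(N^{-1/2})$ and Hessian $\Delta_N\to0$ at $\theta_0$, and bounded third derivatives. Our propositions cover this case under Assumptions \ref{as1}, \ref{as2} and $EZ^2<\infty$.

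Indeed, let $\Sigma=(Ex_1x_1^T)_S$. Now $\xi=0$ and $V^2/N\to EZ^2$. Along a subsequence with $\sqrt N\mathbf b\to\beta$, we have on $\R^S$
\[
Q(\theta_0+u/\sqrt N)-Q(\theta_0)\Rightarrow u^T(W'-\beta)-Iu^T\Sigma u/2,\qquad W'\sim N(0,I\Sigma).
\]
Maximizers $\tilde u$ over balls of slowly growing radius therefore converge weakly to $(I\Sigma)^{-1}(W'-\beta)$. By Proposition \ref{prop:tight}(1), the slope of $L$ near $\tilde\theta=\theta_0+\tilde u/\sqrt N$ is $O_P(\sqrt N)=o_P(N\lambda_N)$. So $\tilde\theta\in\R^S$ is w.h.p.\ a local maximizer of $Q$ in $\R^p$, and
\[
\sqrt N\{(I\Sigma+\Delta_N)(\tilde\theta-\theta_0)_S+\mathbf b\}\Rightarrow N(0,I\Sigma).
\]
This is the conclusion of \cite{SS}.

\section{Conclusion}

The two oracle properties have different boundaries. Sparsity of the plain PCMLE is attainable exactly when $xP(|Z|>x)\to0$. Under \eqref{shape}, the standard normal limit holds exactly on the normal domain of attraction. The standardized penalty and the simulated confidence set work on both sides of these boundaries. We have not treated a growing order, an unknown density, or the computation of a global maximizer.

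\section{Proofs}

\subsection{Proof of Theorem \ref{thm:cons}}

If $h$ is the Cauchy density, then $-l\le h/g-\log h$. Since $g$ is bounded and $E\log^+|Z|<\infty$, this gives $E|l(Z)|<\infty$. The variables $f(v)=l(Z_1-v^Tx_1)-l(Z_1)$ therefore have the integrable upper bound $\sup l-l(Z_1)$. For $v\ne0$ we have $v^Tx_1\ne0$ a.s. No density is periodic, so Jensen's inequality gives $Ef(v)<0$.

Compactify $\{\|v\|\ge\eta\}$ by adding one point at infinity in each direction. As a neighbourhood $O$ shrinks to a point, $\sup_Of$ decreases a.s.\ to $f(v)$ at a finite point $v$, and to $-\infty$ at an infinite point. By monotone convergence and compactness, there is a finite cover by sets $O$ with $E\sup_Of<0$. The ergodic theorem, applied to each set, gives \eqref{wald}. The last assertion follows from $Q(\theta)-Q(\theta_0)\le L(\theta)-L(\theta_0)+NP_N(\theta_0)$ and the continuity of $Q$. \qed

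\subsection{Proof of Proposition \ref{prop:tight}}

We use the notation of Lemmas \ref{lem:g} and \ref{lem:design}. Put $\tau=\tau_1$, $z=Z_\tau$, $B=B_1$ and $y_t=x_t/B$. By Lemma \ref{lem:design}(3), it suffices to prove the assertions on $\Lambda_N$ with $B$ in place of $V$. Note that $b:=\sqrt N/B=O_P(1)$ and $\sum\|y_t\|^2=O_P(1)$.

Given $(\tau,z)$, let $\tilde P$ be the law under which $Z_\tau=z$ and the other innovations are i.i.d.\ with density $g$. The true conditional law is $\tilde P$ conditioned on an event of probability $(1-q_1)^{N-1}$. Hence
\begin{equation}\label{transfer}
P(\,\cdot\mid\mathcal H_1)\le(1-q_1)^{-N}\tilde P,\qquad(1-q_1)^{-N}=O_P(1).
\end{equation}
Under $\tilde P$ the $y_t$ are predictable. Write $L(\theta_0+u/B)-L(\theta_0)=D(u)+D_\tau(u)$, where $D_\tau$ is the term with $t=\tau$. On $\{\|u\|\|x_\tau\|\le B\}$, the function $D_\tau$ has Lipschitz constant at most $m(z)\|x_\tau\|/B$. This is $o_P(1)$, since $\max_{t\le N}m(Z_t)=o_P(\sqrt N)$ and $x_\tau=O_P(1)$.

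\medskip\noindent\emph{Part 1.} Work under $\tilde P$ on the event $\sum\|y_t\|^2\le K$, and let $\|u\|\le R$. The terms of $D$ with $R\|y_t\|\le1$ sum to
\[
u^T\sum\psi(Z_t)y_t+\sum r(Z_t,u^Ty_t).
\]
The first sum is a martingale with predictable variation at most $IK$. The second has Lipschitz constant at most $\sum\|y_t\|\,\nu[Z_t-R\|y_t\|,Z_t+R\|y_t\|]$, whose compensator is at most $CRK$ by Lemma \ref{lem:g}. Stopping and Markov's inequality show that both are bounded in probability.

There are at most $R^2K$ other terms, and their indices are predictable. The probability that one of them has $|Z_t|>A$ is thus at most $R^2KP(|Z|>A)$. Since $l$ is locally Lipschitz, their contribution is bounded in probability too. These bounds are uniform in $(N,\tau,z)$, so \eqref{transfer} proves part 1 for $\Lambda_N$. For $\Lambda^i_N$ the same argument applies conditionally on the data.

\medskip\noindent\emph{Part 2.} We apply Lemma \ref{lem:max} under $\tilde P$ to the indices $t\ne\tau$. Put $\tilde x_t=x_t/(1+\|x_t\|)$ and take
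\[
e_t=Z_t,\quad h_t=y_t+\tilde x_t/\sqrt N,\quad\mu=B/M,\quad t_j=\tau+j,\quad w_j=\operatorname{sgn}(z)\alpha_j .
\]
The sums in condition (i) of that lemma are $O_P(1)$, by the martingale argument above. For $0<\|u\|\le B$,
\begin{equation}\label{drift}
\sum_{t\ne\tau}|u^Th_t|\min(|u^Ty_t|,1)\ge\min\Big\{1,\frac1{\|u\|\max_t\|y_t\|}\Big\}\sum_{t\ne\tau}(u^Ty_t)^2+\frac1{\sqrt NB}\sum_{t\ne\tau}(u^T\tilde x_t)^2 .
\end{equation}
By Lemma \ref{lem:design}, $\max_t\|y_t\|\le C/\mu$ w.h.p., and the inverse of $\sum_{t\ne\tau}y_ty_t^T$ is $O_P(1)$. By the ergodic theorem, the last term of \eqref{drift} is w.h.p.\ at least $cb\|u\|^2$ for all $u$. This gives condition (ii) with a constant that is $O_P(1)$. For $\|u\|\le B$, the left side of condition (iii) is at most $|Z_{\tau+j}|+\|x_{\tau+j}-z\alpha_j\|=O_P(1)$.

Fix $\delta>0$. We can thus choose $K\ge\max(A,1)$ so that, with probability at least $1-\delta$ for large $N$, conditions (i)--(iii) hold on $U=\{\|u\|\le B/K\}$ and
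\[
\tau\le N-p,\quad b\le K,\quad\|x_\tau\|\le K,\quad m(z)\le\sqrt N,\quad(1-q_1)^{-N}\le K.
\]
On this event $|D_\tau(u)|\le Kb\|u\|\le\sqrt N$ for $u\in U$. By \eqref{wald}, w.h.p.\ $D+D_\tau\le-cN$ on $\{\|u\|\ge B/K\}$. When these events occur and $N$ is large, $\sup_{\|u\|\ge R}(D+D_\tau)>-A$ implies condition (iv). By \eqref{transfer}, this inequality has probability at most $\delta+K\varepsilon_K(R)+o(1)$. Part 2 follows.

\medskip\noindent\emph{Part 3.} Condition on the data and apply Lemma \ref{lem:max} with
\[
e_t=Z^i_t,\quad y_t=h_t=x_t/V,\quad b=0,\quad U=\R^p,\quad\mu=V/M,\quad t_j=\tau+j,\quad w_j=x_{\tau+j}/M .
\]
By Lemma \ref{lem:design} and the first bound in \eqref{drift}, the conditions that involve only the data hold w.h.p.\ with a fixed constant. The remaining conditions in (i) and (iii) are $\|\sum\chi(e_t)y_t\|\le K$ and $|e_{t_j}|\le K$. For large $K$, their conditional probability of failure is w.h.p.\ at most $\delta/2$. Take such a $K\ge A$, and then $R$ with $\varepsilon_K(R)\le\delta/2$. \qed

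\subsection{Proof of Proposition \ref{prop:limit}}

By Proposition \ref{prop:tight}(1), it suffices to consider finitely many $u$, and $V$ may be replaced by any $B$ with $B/V\to1$ in probability. For $k\ge1$ put
\[
y_t=x_t/B_k,\quad\zeta=(Z_{\tau_1},\dots,Z_{\tau_k},0,\dots)/B_k,\quad\mathcal T=\{\tau_i+j:1\le i\le k,\ 0\le j\le k\},
\]
and $\delta_k=\int_{|z|>|Z_{\tau_k}|}m(z)g(z)\,dz$.

First fix $k$. W.h.p.\ the indices listed in $\mathcal T$ are distinct and at most $N$. By Lemma \ref{lem:design}, $y_{\tau_i+j}=\zeta_i\alpha_j+O_P(N^{-1/2})$. Also $Z_{\tau_i+j}=O_P(1)$ for $j\ge1$, and $m(Z_{\tau_i})=o_P(\sqrt N)$. Therefore
\begin{align}
\sum_{t\in\mathcal T}\{l(Z_t-u^Ty_t)-l(Z_t)\}&=\sum_{i,j=1}^k\{l(Z_{\tau_i+j}-\zeta_iu^T\alpha_j)-l(Z_{\tau_i+j})\}+o_P(1),\label{cluster}\\
\sum_{t\in\mathcal T}y_ty_t^T&=\|\zeta\|^2\sum_{j\le k}\alpha_j\alpha_j^T+o_P(1).\nonumber
\end{align}
Since $Nq_k=O_P(1)$, we have $k^2q_k=o_P(1)$ and
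\[
N\delta_k^2\le Nq_k\int_{|z|>|Z_{\tau_k}|}m^2g=o_P(1).
\]
If $EZ^2<\infty$, then $\|\zeta\|=o_P(1)$.

By a diagonal argument, the distinctness, the three displays and the bounds on $k^2q_k$ and $\|\zeta\|$ remain true when $k=k_N\to\infty$ slowly enough. For slow $k_N$, the truncation of $\xi_N$ after $k_N$ coordinates converges weakly to $\xi$ in $\ell^2$, jointly with $c_N/V$; this follows from Skorokhod's representation. Lemma \ref{lem:design}(3) gives $B_k/V\to1$. Hence $(\zeta,c_N/B_k)\Rightarrow(\xi,\gamma)$ in $\ell^2\times[0,\infty]$.

Given $\mathcal H_k$, the $k^2$ innovations on the right of \eqref{cluster} are within total variation distance $k^2q_k$ of an i.i.d.\ sample from $g$. By Lemma \ref{lem:limit}(1), \eqref{cluster} converges to the series in \eqref{limit}, jointly with $(\zeta,c_N/B_k)$.

For the remaining indices, put $\sigma_N^2=1-\|\zeta\|^2\in[0,1]$. Since $|Z_{\tau_k}|\le B_k/\sqrt k$ and $G/B_k^2\to\Gamma$,
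\[
\max_{t\notin\mathcal T}\|y_t\|\le C(\|x_1\|/B_k+k^{-1/2}+\vartheta^k)=o_P(1),\qquad\sum_{t\notin\mathcal T}y_ty_t^T=\sigma_N^2\Gamma+o_P(1).
\]
Let $\mathcal G$ be generated by $\mathcal H_k$ and the $Z_t$ with $t\in\mathcal T$ or $t\le0$. Given $\mathcal G$, the remaining $Z_t$ are i.i.d.\ with density $g(z)1\{|z|<|Z_{\tau_k}|\}/(1-q_k)$, and the $y_t$ are predictable. Under this density, $\psi$ has mean $O(\delta_k)$ and variance $I+o_P(1)$. By Lemma \ref{lem:g}, as $a\to0$ and $q_k\to0$, the function $r(\cdot,a)$ has mean $-Ia^2/2+o(a^2)+O(|a|\delta_k)$ and second moment $o(a^2)$. Moreover $\delta_k\sum\|y_t\|=o_P(1)$. It follows that
\[
\sum_{t\notin\mathcal T}\{l(Z_t-u^Ty_t)-l(Z_t)\}=u^TW_N-\sigma_N^2Iu^T\Gamma u/2+o_P(1),
\]
where $W_N=\sum_{t\notin\mathcal T}\{\psi(Z_t)-E(\psi(Z_t)\mid\mathcal G)\}y_t$.

The martingale $W_N$ has predictable covariance $\sigma_N^2I\Gamma+o_P(1)$. It satisfies the conditional Lindeberg condition, because $\max_{t\notin\mathcal T}\|y_t\|=o_P(1)$ and $E\psi(Z)^2<\infty$. The variable $\sigma_N$ is bounded and $\mathcal G$-measurable. The martingale central limit theorem \cite[Corollary 3.1]{HH}, applied to the conditional laws along subsequences, gives
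\[
E(e^{iv^TW_N}\mid\mathcal G)-\exp(-\sigma_N^2Iv^T\Gamma v/2)=o_P(1),\qquad v\in\R^p.
\]
The double sum in \eqref{cluster}, $\zeta$ and $B_k$ are $\mathcal G$-measurable, so the assertion for $\Lambda_N$ follows.

For the joint assertion, add the $Z^i_t$ with $t\in\mathcal T$ to $\mathcal G$. The same expansions hold for each $\Lambda_N^i$, now with untruncated errors. The $n+1$ martingales have zero predictable cross-covariances, so their Gaussian limits are conditionally independent. \qed

\subsection{Proof of Theorem \ref{thm:oracle}}

Theorem \ref{thm:cons} applies, by Lemma \ref{lem:g} and the bound $P_N\le pc_2\lambda_N^2$. By the ergodic theorem $\liminf s_N>0$ a.s. Hence there is a fixed neighbourhood $O$ of $\theta_0$ on which, w.h.p., the coordinates in $S$ are nonzero and their penalty is constant. By \eqref{wald}, $O$ w.h.p.\ contains all maximizers of $Q$ and all oracle estimators.

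Next, $Ee^{-V^2/x^2}=\{1-E(1-e^{-Z^2/x^2})\}^N$, and $1-e^{-y}$ is comparable to $\min(y,1)$. So (c) is equivalent to $N\lambda_N/V\to\infty$ in probability. Clearly (b) implies (a).

\medskip\noindent\emph{(c) or (c$'$) implies (b).} In both cases
\begin{equation}\label{slopes}
N\lambda_Ns_N/V\to\infty\ \text{in probability},\qquad N\lambda_N^2\to\infty .
\end{equation}
For the plain penalty this uses $\sqrt N/V=O_P(1)$. For the standardized penalty it uses $Ns_N^2/V^2\to\Gamma_{11}>0$.

A maximizer $\theta\in O$ of $Q$ has $P_N(\theta)\ge P_N(\theta_0)$, and hence $L(\theta)\ge L(\theta_0)$. By Proposition \ref{prop:tight}(2), $u=V(\theta-\theta_0)$ is $O_P(1)$, uniformly over all maximizers. Suppose $\|u\|\le R$, and set the coordinates outside $S$ to zero. By Proposition \ref{prop:tight}(1), $L$ decreases by at most $O_P(1)\sum_{j\notin S}|u_j|$, while $NP_N$ decreases by at least
\[
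c_1\min\{N\lambda_Ns_N/V,\ N\lambda_N^2/R\}\sum_{j\notin S}|u_j| .
\]
By \eqref{slopes}, w.h.p.\ every maximizer lies in $O\cap\R^S$. The difference $Q-L$ is constant there, which proves (b).

\medskip\noindent\emph{(a) implies (c) or (c$'$).} Fix $j\notin S$ and put
\[
H_N(R)=\Lambda_N(R\mathbf 1_j)-\sup_{u_j=0}\Lambda_N(u).
\]
Under (a), the inequality $Q(\hat\theta)\ge Q(\theta_0+R\mathbf 1_j/V)$ shows that, for each $R>0$,
\begin{equation}\label{nec}
H_N(R)\le c_2\min\{RN\lambda_Ns_N/V,\ N\lambda_N^2\}\quad\text{w.h.p.}
\end{equation}
Take any subsequence as in Proposition \ref{prop:limit}, with $c_N=N\lambda_N$. By Proposition \ref{prop:tight}(2), $H_N(R)$ converges, jointly with $(\xi_N,c_N/V)$, to the same functional $H(R)$ of $\Lambda$. We claim that for each $A>0$ there is a constant $R_A$ with
\begin{equation}\label{positive}
P(H(R_A)\ge A\mid\xi,\gamma)>0\quad\text{a.s.}
\end{equation}
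Take $R=R_A$ from Proposition \ref{prop:tight}(3) with $\delta=1/2$. For bounded continuous $f\ge0$, the portmanteau theorem gives
\[
Ef(\xi)1\Big\{\sup_{\|u\|\ge R}\Lambda^1(u)>-A\Big\}\le\tfrac12Ef(\xi).
\]
So $P(\sup_{\|u\|\ge R}\Lambda(u)\le-A\mid\xi)\ge1/2$ a.s. By Lemma \ref{lem:limit}(2), the event $H(R)\ge A$ then has conditional probability at least $1/2$ under the equivalent measure $e^{\Lambda(R\mathbf 1_j)}dP$. The conditional law of $\Lambda$ given $(\xi,\gamma)$ depends only on $\xi$, so \eqref{positive} follows.

If (c$'$) fails, choose the subsequence so that $N\lambda_N^2\le C$. Then \eqref{nec} gives $H(R)\le c_2C$ a.s.\ for every $R$, contrary to \eqref{positive}.

Suppose that the penalty is plain and (c) fails. Choose the subsequence so that $P(\gamma<\infty)>0$. By \eqref{nec}, $H(R)\le c_2R\gamma$ a.s., and \eqref{positive} yields $\gamma\ge1/(c_2R_1)$ a.s.

This forces $M/c_N\to0$ in probability. Otherwise $NP(|Z|>\delta c_N)\ge\delta$ along a further subsequence, for some $\delta>0$. For every $k$, the probability that at least $k$ of the $|Z_t|$ exceed $\delta c_N$ then stays away from zero. Thus $P(\gamma\le1/(\delta\sqrt k))>0$ for all $k$, which is impossible.

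Consequently $\xi=0$ on $\{\gamma<\infty\}$. There $\Lambda(u)=u^TW-Iu^T\Gamma u/2$, so $H(1)$ is $W_j$ plus a function of the other coordinates of $W$. This variable is unbounded above and independent of $\gamma$, which contradicts $H(1)\le c_2\gamma$. \qed

\subsection{Proof of Theorem \ref{thm:law}}

The proof of (b) above did not need a zero coordinate. Thus w.h.p.\ $\hat S=S$, and $V(\hat\theta-\theta_0)$ and $Vv_i$ maximize $\Lambda_N$ and $\Lambda^i_N$ over $\R^S$. These vectors are $O_P(1)$ by Proposition \ref{prop:tight}. O'Brien's theorem \cite{OB}, applied to the $Z_t^2$, states that
\begin{equation}\label{ob}
M/V\to0\text{ in probability}\iff Z\in\mathrm{DAN}.
\end{equation}
Take any subsequence as in Proposition \ref{prop:limit}. By Proposition \ref{prop:tight}(2), $\Lambda(u)\to-\infty$ a.s.\ as $\|u\|\to\infty$. If \eqref{shape} holds or $Z\in\mathrm{DAN}$, then $\Lambda$ has a unique maximizer $\hat u$ on $\R^S$, by \eqref{ob} and Lemma \ref{lem:limit}(3). Tightness and locally uniform convergence give joint weak convergence of the $n+1$ maximizers. Since $G/V^2\to\Gamma$,
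\[
T_N\Rightarrow T=(I\Gamma_S)^{1/2}\hat u_S.
\]

If $Z\in\mathrm{DAN}$, then $\xi=0$ and $T=(I\Gamma_S)^{-1/2}W_S$ is standard normal. Conversely, assume \eqref{shape} and $T_N\Rightarrow N(0,\Id)$. Then $E\|T\|^2=|S|$, and Lemma \ref{lem:limit}(3) forces $\xi=0$ a.s. This holds for every convergent subsequence, so $Z\in\mathrm{DAN}$ by \eqref{ob}.

For part 2, the limits of $(\hat\theta-\theta_0)^TG(\hat\theta-\theta_0)$ and the $v_i^TGv_i$ are i.i.d.\ given $\xi$. Their law is continuous by Lemma \ref{lem:limit}(3). The rank of the first is therefore uniform on $\{1,\dots,n+1\}$. This gives the limit $k/(n+1)$ along every convergent subsequence, and hence along the whole sequence. \qed

\section{Appendix}

Assumptions \ref{as1} and \ref{as2} are in force. Put $\bar g(z)=\sup_{|s|\le1}g(z+s)$ and
\[
\pi(dz)=\bar g(z)\{dz+\nu(dz)\},\qquad r(z,a)=l(z-a)-l(z)-a\psi(z).
\]

\begin{lemma}\label{lem:g}
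\begin{enumerate}
\item $g$ is continuous and tends to $0$ at $\pm\infty$, $E\psi(Z)=0$ and $0<I<\infty$.
\item The measure $\pi$ is finite, and $E\nu[Z-\delta,Z+\delta]\le C\delta$ for $0<\delta\le1$.
\item $r(z,\cdot)$ has Lipschitz constant at most $\nu[z-\delta,z+\delta]$ on $[-\delta,\delta]$. As $a\to0$, $Er(Z,a)=-Ia^2/2+o(a^2)$ and $Er(Z,a)^2=o(a^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 holds because $g$ and $g'=-\psi g$ are integrable and $g$ is not constant. Since $\bar g(z)\le\int_{z-1}^{z+1}(g+|g'|)$, Fubini's theorem gives
\[
\pi(\R)\le E(1+|\psi(Z)|)(2+\nu[Z-1,Z+1])<\infty .
\]
Also $E\nu[Z-\delta,Z+\delta]=\int P(|Z-s|\le\delta)\,\nu(ds)\le2\delta\pi(\R)$.

The Lipschitz bound follows from $r(z,a)=\int_0^a\{\psi(z-s)-\psi(z)\}ds$. By dominated convergence, $\nu[Z-\delta,Z+\delta]\to0$ in $L^2$ as $\delta\to0$. This gives the second moment bound, and also
\[
E\psi(Z-s)=\int\psi(z)\{g(z+s)-g(z)\}dz=-\int_0^sE\psi(Z-v)\psi(Z)\,dv=-Is+o(s).
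\]
Integrating in $s$ gives the mean.
\end{proof}

Let $\mathcal H_k$ be generated by $(\tau_i,Z_{\tau_i})$, $i\le k$. Given $\mathcal H_k$, the other $Z_t$, $1\le t\le N$, are i.i.d.\ with the law of $Z$ conditioned on $|Z|<|Z_{\tau_k}|$. Put $B_k^2=E(V^2\mid\mathcal H_k)$ and $q_k=\int_{|z|>|Z_{\tau_k}|}g$. The variable $q_k$ is a uniform order statistic with mean $k/(N+1)$.

\begin{lemma}\label{lem:design}
\begin{enumerate}
\item $G/V^2\to\Gamma$ in probability, and $\max_{1\le t\le N}\|x_t\|\le CM$ w.h.p.
\item For fixed $k\ge1$ and $j\ge0$, $x_{\tau_k+j}-\alpha_jZ_{\tau_k}=O_P(1)$. If $j\ge1$, then $Z_{\tau_k+j}=O_P(1)$.
\item $E(V^2/B_k^2-1)^2\le1/k$. For fixed $k$, both $V/B_k$ and $B_k/V$ are $O_P(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We have $x_t=F^{t-1}x_1+\sum_{j<t}\alpha_jZ_{t-j}$ and $M\to\infty$, which gives the bound on the maximum. If $EZ^2<\infty$, the limit follows from the ergodic theorem.

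Otherwise $V^2/N\to\infty$ a.s. For every $A$, $\sum|Z_t|\le AN+V(\#\{t:|Z_t|>A\})^{1/2}$. Hence $(\sum|Z_t|)^2/(NV^2)$, which is at most $1$, tends to $0$ a.s. By exchangeability, for $h\ge1$,
\[
E\sum_{t\le N-h}\frac{|Z_tZ_{t+h}|}{V^2}\le E\frac{(\sum|Z_t|)^2}{(N-1)V^2}\to0 .
\]
Put $x_t'=\sum_{j\le\min(J,t-1)}\alpha_jZ_{t-j}$. Then $\sum x_t'x_t'^T/V^2\to\sum_{j\le J}\alpha_j\alpha_j^T$ in probability. By Minkowski's inequality, $(\sum\|x_t-x_t'\|^2)^{1/2}\le C(\|x_1\|+\vartheta^JV)$. Let $J\to\infty$.

2. The positions $\tau_1,\dots,\tau_k$ are sampled uniformly without replacement. Their distances from each other and from $N$ are thus of order $N$ in probability. Since $\log^+M=o(N)$ a.s., the contribution of $Z_{\tau_i}$, $i<k$, to $x_{\tau_k+j}$ is $o_P(1)$. Given $\mathcal H_k$, the $|Z_t|$ with $t\notin\{\tau_1,\dots,\tau_k\}$ are independent and stochastically at most $|Z|$. Their contribution is stochastically at most $\sum_i\|\alpha_i\||Z_i|$, which is finite a.s. The same domination gives the second assertion.

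3. We have $\operatorname{Var}(V^2\mid\mathcal H_k)\le Z_{\tau_k}^2B_k^2\le B_k^4/k$. This gives the first bound and $V/B_k=O_P(1)$. If $M\ge\delta B_k$, then $V\ge\delta B_k$. If $M<\delta B_k$, Chebyshev's inequality gives $P(V^2<B_k^2/2\mid\mathcal H_k)\le4\delta^2$. Hence $B_k/V=O_P(1)$.
\end{proof}

Put $\chi(z)=P(Z\le z)-1/2$. The function $a\mapsto E\chi(Z+a)$ vanishes at $0$ and has the positive continuous derivative $\int g(z+a)g(z)\,dz$. Hence, for some $c\le1/2$,
\begin{equation}\label{chi}
\operatorname{sgn}(a)E\chi(Z+a)\ge c\min(|a|,1).
\end{equation}

\begin{lemma}\label{lem:max}
Let $(\mathcal F_t)$ be a filtration, and let $t$ range over a finite set of integers. Let $e_t$ be $\mathcal F_t$-measurable, independent of $\mathcal F_{t-1}$, with density $g$. Let $y_t,h_t\in\R^p$ be $\mathcal F_{t-1}$-measurable, with $h_t$ a nonnegative multiple of $y_t$.

Fix $K\ge1$, $\mu>0$, $0\le b\le K$, distinct indices $t_1,\dots,t_p$, and vectors $w_1,\dots,w_p$ with $\sum_j(v^Tw_j)^2\ge\|v\|^2/K$ for all $v$. Let $U$ be $\R^p$ or a closed ball centred at $0$. Put
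\[
D(u)=\sum_t\{l(e_t-u^Ty_t)-l(e_t)\},\qquad d(u)=\min(\|u\|,\mu)+b\|u\| .
\]
Let $\mathcal E_R$ be the event that
\begin{enumerate}
\item[(i)] $\sum(\|y_t\|^2+\|h_t\|^2)\le K$ and $\|\sum\chi(e_t)h_t\|\le K$;
\item[(ii)] $\sum|u^Th_t|\min(|u^Ty_t|,1)\ge\|u\|d(u)/K$ for all $u\in U$;
\item[(iii)] $|e_{t_j}-u^Ty_{t_j}+u^Tw_j/\mu|\le K$ for all $u\in U$ and $j\le p$;
\item[(iv)] $D(u)+Kb\|u\|$ is at most $-R$ on $\partial U$, and exceeds $-K$ at some $u_*\in U$ with $\|u_*\|\ge R$.
\end{enumerate}
Then $P(\mathcal E_R)\le\varepsilon_K(R)$, where $\varepsilon_K$ depends only on $g,p,K$ and $\varepsilon_K(R)\to0$ as $R\to\infty$.
\end{lemma}

\begin{proof}
All constants depend only on $g,p,K$. For $\epsilon\le1/2$, let $k_\epsilon$ be a smooth density supported in $[-\epsilon,\epsilon]$. Put $l_\epsilon=l*k_\epsilon$ and $\kappa=|l_\epsilon''|\le k_\epsilon*\nu$. Jensen's inequality gives $e^{l_\epsilon}\le g*k_\epsilon$. Also $e^{l_\epsilon(z)}\le\bar g(z')$ when $|z-z'|\le\epsilon$. So for every interval $J$,
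\begin{equation}\label{moll}
\int_Je^{l_\epsilon}(1+\kappa)\le\pi(J+[-1,1]).
\end{equation}
Define
\[
D_\epsilon(u)=\sum_t\{l_\epsilon(e_t-u^Ty_t)-l(e_t)\},\qquad\Pi_\epsilon(u)=\prod_t\{1+\|y_t\|^2\kappa(e_t-u^Ty_t)\}.
\]
The function $D_\epsilon$ is smooth and bounded above, and it tends to $D$ locally uniformly.

\medskip\noindent\emph{Step 1: from the supremum to an integral.} Fix an outcome in $\mathcal E_R$ and let $\epsilon$ be small. For $\|v-u_*\|\le1$, let $u$ maximize $D_\epsilon(u)-\|u-v\|^2/2$ over $U$. Comparing with $u_*$ and using $\|u_*\|\le\|u\|+\|u-v\|+1$, we get
\[
D_\epsilon(u)+Kb\|u\|\ge\tfrac12\|u-v\|^2-K^2(\|u-v\|+1)-K-1\ge\tfrac14\|u-v\|^2-C_0 .
\]
If $R>C_0+1$, condition (iv) shows that $u$ is an interior point of $U$. Hence $v=u-\nabla D_\epsilon(u)$. Moreover $\|u-v\|\ge R-1-\|u\|$. With $\omega_R(x)=\exp\{-(R-1-x)_+^2/4\}$, the point $u$ therefore satisfies
\begin{equation}\label{contact}
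\Id-\nabla^2D_\epsilon(u)\succeq0,\qquad1\le e^{C_0}\omega_R(\|u\|)e^{Kb\|u\|+D_\epsilon(u)} .
\end{equation}
Write $\kappa_t=\kappa(e_t-u^Ty_t)$. Where \eqref{contact} holds,
\[
0\le\det(\Id-\nabla^2D_\epsilon(u))\le\det\Big(\Id+\sum_t\kappa_ty_ty_t^T\Big)\le\Pi_\epsilon(u).
\]
The last step uses $\det(\Id+YY^T)=\det(\Id+Y^TY)$ and Hadamard's inequality. The map $u\mapsto u-\nabla D_\epsilon(u)$ sends the points of $U$ satisfying \eqref{contact} onto a set containing a unit ball. By the area formula, for all small $\epsilon$,
\begin{equation}\label{area}
1\le C\int_U\omega_R(\|u\|)e^{Kb\|u\|}e^{D_\epsilon(u)}\Pi_\epsilon(u)\,du .
\end{equation}

\medskip\noindent\emph{Step 2: the expectation at a fixed point.} Fix $u\in U\setminus\{0\}$ and $\eta\ge0$. Put $a_t=u^Ty_t$ and $\beta_t=\eta u^Th_t/\|u\|$, so that $a_t\beta_t\ge0$. Let
\[
Y_t=e^{l_\epsilon(e_t-a_t)-l(e_t)}(1+\|y_t\|^2\kappa_t)e^{-\beta_t\chi(e_t)} .
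\]
Then
\[
E(Y_t\mid\mathcal F_{t-1})=\int e^{l_\epsilon(z)}\{1+\|y_t\|^2\kappa(z)\}e^{-\beta_t\chi(z+a_t)}dz.
\]
For the part without $\kappa$, use $e^{l_\epsilon}\le g*k_\epsilon$, Hoeffding's lemma, \eqref{chi} and the Lipschitz continuity of $\chi$. They give the bound $\exp\{-c|\beta_t|\min(|a_t|,1)+C\epsilon|\beta_t|+\beta_t^2/8\}$. By \eqref{moll}, the other part is at most $C\|y_t\|^2e^{|\beta_t|/2}$. Since $e^{|\beta|}\le e^{1/4+\beta^2}$, we obtain
\[
E(Y_t\mid\mathcal F_{t-1})\le A_t:=\exp\{-c|\beta_t|\min(|a_t|,1)+C\epsilon|\beta_t|+2\beta_t^2+C\|y_t\|^2\}.
\]
For $t=t_j$, multiply $Y_t$ by the indicator of the inequality in (iii) at this $u$. The integral is then restricted to $|z+u^Tw_j/\mu|\le K$. By \eqref{moll}, it is at most $CA_tf(u^Tw_j/\mu)$, where
\[
f(a)=\pi[-a-K-1,-a+K+1]
\]
is positive, bounded and integrable.

The product of the $Y_t$, each divided by its predictable bound, has expectation at most $1$. On $\mathcal E_R$ the indicators equal $1$, and (i) and (ii) give
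\[
\Big|\sum\beta_t\chi(e_t)\Big|\le K\eta,\qquad\sum\beta_t^2\le K\eta^2,\qquad\sum|\beta_t|\min(|a_t|,1)\ge\eta d(u)/K .
\]
Also $\epsilon\sum|\beta_t|\le\sqrt K\eta$ once $\epsilon^{-2}$ exceeds the number of indices. Therefore
\[
E\big[1_{\mathcal E_R}e^{D_\epsilon(u)}\Pi_\epsilon(u)\big]\le Ce^{-c\eta d(u)+C\eta+C\eta^2}\prod_jf(u^Tw_j/\mu).
\]
Take $\eta$ to be a small multiple of $d(u)$. The right side is then at most $Ce^{-cd(u)^2}\prod_jf(u^Tw_j/\mu)$.

\medskip\noindent\emph{Step 3: integration.} Since $b\|u\|\le d(u)$, the factor $e^{Kb\|u\|}$ is absorbed by decreasing $c$. By \eqref{area}, Fatou's lemma and Step 2,
\[
P(\mathcal E_R)\le C\int\omega_R(\|u\|)\big(e^{-c\|u\|^2}+e^{-c\mu^2}\big)\prod_jf(u^Tw_j/\mu)\,du .
\]
In the second term substitute $a_j=u^Tw_j/\mu$. As $\omega_R$ is nondecreasing and $\|u\|\le\sqrt K\mu\|a\|$,
\[
P(\mathcal E_R)\le C\int\omega_R(\|u\|)e^{-c\|u\|^2}du+C\mu^pe^{-c\mu^2}\int\omega_R(\sqrt K\mu\|a\|)\prod_jf(a_j)\,da .
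\]
We have $\omega_R\le1$ and $\omega_R\to0$ pointwise. Both terms thus tend to $0$, uniformly for $\mu\le\mu_0$. For $\mu>\mu_0$, the factor $\mu^pe^{-c\mu^2}$ is uniformly small when $\mu_0$ is large. The convergence is therefore uniform in $\mu$.
\end{proof}

In the last lemma $\xi$ is nonrandom, $\|\xi\|\le1$, and $\xi=0$ if $EZ^2<\infty$. Write $y_{kj}=\xi^{(k)}\alpha_j$, so that $\sigma^2\Gamma+\sum y_{kj}y_{kj}^T=\Gamma$.

\begin{lemma}\label{lem:limit}
\begin{enumerate}
\item The series in \eqref{limit}, summed in any fixed order, converges a.s.\ locally uniformly. For fixed $u$, its partial sum over $k,j\le J$, with $\zeta$ in place of $\xi$, converges to it in probability as $J\to\infty$ and $\zeta\to\xi$ in $\ell^2$.
\item For $h\in\R^p$, $e^{\Lambda(h)}dP$ is a probability measure equivalent to $P$. Under it, $\Lambda(h+\cdot)-\Lambda(h)$ has the law that $\Lambda$ has under $P$.
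\item Suppose that $S\ne\emptyset$, that $\Lambda\to-\infty$ at infinity a.s., and that \eqref{shape} holds or $\xi=0$. Then $\Lambda$ has a.s.\ a unique maximizer $\hat u$ on $\R^S$, and $\hat u_S$ has a density. Moreover $E\,I\hat u^T\Gamma\hat u\ge|S|$, with equality only if $\xi=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Write each term as $\psi(e_{kj})u^Ty_{kj}+r(e_{kj},u^Ty_{kj})$. The series $\sum\psi(e_{kj})y_{kj}$ has independent centred terms with summable variances. If $R\|y_{kj}\|\le1$, Lemma \ref{lem:g} gives $E\sup_{\|u\|\le R}|r(e_{kj},u^Ty_{kj})|\le CR^2\|y_{kj}\|^2$. This proves convergence. It also shows that a set of terms with $\sum(u^Ty_{kj})^2\le\delta^2\le1$ contributes at most $C\delta$ in $L^1$. The second assertion thus reduces to finitely many terms, where it follows from the continuity of $l$.

2. We have
\begin{equation}\label{hell}
\int\big(\sqrt{g(z-a)}-\sqrt{g(z)}\big)^2dz\le Ia^2/4 .
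\end{equation}
By Kakutani's theorem, a product of equivalent measures with summable squared Hellinger distances is equivalent to the original product, with the product of the densities as its density. (This application to translates is due to Shepp \cite{Shepp}.) Hence $e^{\Lambda(h)}dP$ is the law of the shifted variables
\begin{equation}\label{shift}
\big(W+\sigma I\Gamma h,\ (e_{kj}+h^Ty_{kj})\big).
\end{equation}
This shift turns $\Lambda$ into $\Lambda(\cdot-h)-\Lambda(-h)$, which proves part 2.

3. The case $\xi=0$ is explicit, so fix $k$ with $\xi^{(k)}\ne0$.

\emph{Uniqueness.} Let $p_0=\max S$. The first $p_0$ coordinates of $\alpha_j$ evolve by an invertible companion matrix. So no nonzero vector of $\R^S$ is orthogonal to $p_0$ consecutive $y_{kj}$. Let $J$ be the interval in \eqref{shape}, and let $J'\subset J$ be a nondegenerate compact interval. Almost surely, infinitely many blocks of $p_0$ consecutive $e_{kj}$ lie in $J'$. Also $y_{kj}\to0$ as $j\to\infty$.

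If there are two maximizers, we can therefore find $j$ with $e_{kj}\in J'$, and closed rational balls $O_1,O_2\subset\R^S$ containing one maximizer each, with the following property. The intervals $J_i=\{u^Ty_{kj}:u\in O_i\}$ are disjoint, and $J'-J_i\subset J$ for $i=1,2$.

Fix one of the countably many such triples $(j,O_1,O_2)$, and condition on all variables other than $e_{kj}$. For $e<e'$ in $J'$, the increment $l(e'-a)-l(e-a)$ is strictly monotone in $a$ on the convex hull of $J_1\cup J_2$, in a direction that does not depend on $e,e'$. It follows that $\max_{O_1}\Lambda-\max_{O_2}\Lambda$ is strictly monotone in $e_{kj}\in J'$. It vanishes for at most one such value, so ties have probability zero.

\emph{Density.} For $h\in\R^S$, the shift \eqref{shift} turns $\hat u$ into $\hat u+h$. So the law of $\hat u$ is equivalent to all its translates in $\R^S$. By Fubini's theorem it is absolutely continuous.

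\emph{Second moment.} We use the Cram\'er--Rao argument, and may assume $E\|\hat u\|^2<\infty$. The score $\Delta=\sigma W+\sum\psi(e_{kj})y_{kj}$ has mean $0$ and covariance $I\Gamma$. By the bounds in part 1, $(e^{\Lambda(th)/2}-1)/t\to h^T\Delta/2$ in probability as $t\to0$. By \eqref{hell} and the subadditivity of squared Hellinger distances, its second moment is at most $Ih^T\Gamma h/4$, which is that of the limit. The convergence thus holds in $L^2$, and $(e^{\Lambda(th)}-1)/t\to h^T\Delta$ in $L^1$.

For $h\in\R^S$, differentiate $Ef(\hat u)e^{\Lambda(th)}=Ef(\hat u+th)$ at $t=0$, where $f$ is a smooth bounded truncation of a coordinate. Removing the truncation gives $E\hat u_S\Delta_S^T=\Id$. Hence
\[
E\,I\hat u^T\Gamma\hat u-|S|=E\big\|(I\Gamma_S)^{1/2}\hat u_S-(I\Gamma_S)^{-1/2}\Delta_S\big\|^2\ge0 .
\]
Suppose equality holds. Then $\Delta_S=I\Gamma_S\hat u_S$ a.s., and by equivalence this remains true after the shift \eqref{shift}. Subtracting, we find that for every $h\in\R^S$
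\[
\sum_{k,j}\{\psi(e_{kj}+h^Ty_{kj})-\psi(e_{kj})\}(y_{kj})_S
\]
is a.s.\ constant. Its terms are independent, so each is a.s.\ constant. Some $(y_{kj})_S$ is nonzero. Thus, by right-continuity, $\psi(z+a)-\psi(z)$ does not depend on $z$, for any $a$. This difference is additive and locally bounded in $a$, so $\psi$ is affine and $g$ is Gaussian. But then $EZ^2<\infty$ and $\xi=0$, a contradiction.
\end{proof}

\end{document}
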